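# A Short Proof of Order Optimality for Regularization Methods Using Unbounded Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Nair's theorem on the order optimality of spectral regularization of an ill-posed equation $Tx=y$ with an unbounded regularizing operator $L$. His hypotheses and constants are retained. Thus $L$ is closed and densely defined with closed range, the pair $(T,L)$ is bounded below, and the filters have qualification at least $1/2$. The parameter is chosen a priori or, for attainable exact data, by a discrepancy principle with a sufficiently large threshold. The proof rests on an identity $R_\alpha T+Q_\alpha L=I$, which exhibits the method $R_\alpha$ as one half of a left inverse of $(T,L)$. The identity is checked by substitution. It removes the need for a reverse order law for generalized inverses and for any representation of the generalized solution. The estimates under additional smoothness assumptions follow in the same way.

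## 1 Introduction and Preliminaries

Let $X$ and $Y$ be Hilbert spaces, and let $T:X\to Y$ be a bounded linear operator whose range $R(T)$ is not closed. We are concerned with the ill-posed equation

$$Tx=y, \tag{1.1}$$

where in place of $y$ we are given $\tilde y$ with $\|y-\tilde y\|\le\delta$ for a known $\delta>0$.

Prior information on the solution is expressed through a closed, densely defined linear operator $L:D(L)\subseteq X\to Z$ into a third Hilbert space. As in Nair [10], we suppose that $R(L)$ is closed and that, for some $\gamma>0$,

$$\|Tx\|^2+\|Lx\|^2\ge\gamma\|x\|^2,\qquad x\in D(L). \tag{1.2}$$

We write $X_0$ for $D(L)$ with the inner product (cf. Locker and Prenter [5])

$$\langle u,v\rangle_0=\langle Tu,Tv\rangle+\langle Lu,Lv\rangle .$$

By (1.2), its norm is equivalent to the graph norm of $L$. Hence $X_0$ is a Hilbert space, and both $T$ and $L$ are bounded on it.

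Throughout, $\hat x$ is a least residual norm solution of (1.1) belonging to $D(L)$, that is,

$$\hat x\in D(L),\qquad y-T\hat x\perp R(T). \tag{1.3}$$

The generalized solution considered in [10] is the element of this kind with the smallest $\|L\hat x\|$. We shall not need the minimality.

For $\rho>0$, put

$$M_\rho=\{x\in D(L):\|Lx\|\le\rho\},\qquad e(M_\rho,\delta)=\sup\{\|x\|:x\in M_\rho,\ \|Tx\|\le\delta\}.$$

No reconstruction method has a worst case error on $M_\rho$ smaller than $e(M_\rho,\delta)$ (cf. [7]). Indeed, if $x\in M_\rho$ and $\|Tx\|\le\delta$, then both $x$ and $-x$ are compatible with the data $\tilde y=0$, and any output is at distance at least $\|x\|$ from one of them. A method is therefore of *optimal order* if its error is at most a fixed multiple of $e(M_\rho,\delta)$. To obtain such a bound we use an immediate consequence of the definition: for $h\in D(L)$ and $k>0$,

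$$\|Lh\|\le k\rho,\quad \|Th\|\le k\delta\qquad\Longrightarrow\qquad h/k\in M_\rho,\quad \|h\|\le k\,e(M_\rho,\delta). \tag{1.4}$$

The main result of [10], contained in its Theorems 3.2 and 3.4, is that the methods studied by Hanke [3] are of optimal order under both an a priori and an a posteriori parameter choice. The proof there is the simplest we know of for the whole class. It first represents the generalized solution through the generalized inverse of an auxiliary operator, and then compares this representation with the regularized solution. We replace that step by a direct computation with bounded operators.

Section 2 defines the method and proves the identity on which the argument rests. The main result is proved in Section 3, where the two proofs are also compared. Sections 4 and 5 recover the further estimates of [10]. References to numbered items of [10] are to its preprint version.

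## 2 The Regularization

Let $N=N(L)$, and let $N^\perp$ be its orthogonal complement in $X_0$. Let $K:Z\to X_0$ be the Moore–Penrose inverse of $L:X_0\to Z$. It is bounded because $R(L)$ is closed. By its definition, $R(K)=N^\perp$, $KLx=x$ for $x\in N^\perp$, and $LK$ is the orthogonal projection onto $R(L)$. Put

$$A=TK:Z\to Y,\qquad B=A^*A.$$

For $u\in N$ and $x\in X_0$ we have $\langle Tu,Tx\rangle=\langle u,x\rangle_0$. Thus $T$ maps $N$ isometrically onto a closed subspace $T(N)$, and

$$T(N)\perp R(A). \tag{2.1}$$

Let $J:Y\to N$ be the Moore–Penrose inverse of $T|_N$. It inverts this isometry on $T(N)$ and vanishes on $T(N)^\perp$.

Let $g_\alpha$, $\alpha>0$, be piecewise continuous functions on $[0,\|A\|^2]$, and put $r_\alpha(\lambda)=1-\lambda g_\alpha(\lambda)$. We assume that there are $\beta_0\ge\frac12$ and positive constants $c_\beta$, $d_\mu$ such that, on this interval and for all $\alpha>0$,

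$$\lambda^\beta|r_\alpha(\lambda)|\le c_\beta\alpha^\beta\quad(0\le\beta\le\beta_0),\qquad \lambda^\mu|g_\alpha(\lambda)|\le d_\mu\alpha^{\mu-1}\quad(0\le\mu\le1). \tag{2.2}$$

Necessarily $c_0\ge1$, since $r_\alpha(0)=1$. Also $d_1\ge1$, since $\lambda g_\alpha(\lambda)\to1$ as $\alpha\to0$ for $\lambda=\|A\|^2>0$. (If $A$ were zero, the closed subspace $T(N)=T(X_0)$ would be dense in $R(T)$, and $R(T)$ would be closed.)

The regularized solution of [3] and [10] is

$$\tilde x_\alpha=R_\alpha\tilde y,\qquad\text{where}\quad R_\alpha=J+Kg_\alpha(B)A^*.$$

One may read the condition $\|L\hat x\|\le\rho$ as a second measurement, which reports the value $0$ for $L\hat x$ with error at most $\rho$. This suggests completing $R_\alpha$ to a formula that recovers every $x$ exactly from the two measurements $Tx$ and $Lx$. The missing half is

$$Q_\alpha=Kr_\alpha(B).$$

**PROPOSITION 2.1** *For every $\alpha>0$,*

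$$R_\alpha T+Q_\alpha L=I\quad\text{on } X_0 .$$

*Proof.* If $x\in N$, then $Lx=0$, and $A^*Tx=0$ by (2.1). So the left side sends $x$ to $JTx=x$.

If $x\in N^\perp$, put $z=Lx$. Then $x=Kz$ and $Tx=Az$, and $JAz=0$ by (2.1). So the left side sends $x$ to $K[g_\alpha(B)B+r_\alpha(B)]z=Kz=x$. $\square$

**Remarks.**
The operators $J$, $K$, $A$ and the orthogonality (2.1) belong to the known transformation to standard form; see Eldén [1], Hanke [3] and [2, Chapter 8]. Treating the prior bound and the data on an equal footing is also an old idea, used for instance in Miller's least squares method [8].

In [10] the suprema corresponding to (2.2) are written over $[0,\|T\|^2]$. We read this as $[0,\|A\|^2]$, the interval on which the functions are defined and used there.

## 3 Order Optimality

Write $h_\alpha=\hat x-\tilde x_\alpha$. Both $J$ and $A^*$ vanish on $R(T)^\perp$, so (1.3) gives $R_\alpha T\hat x=R_\alpha y$. Proposition 2.1 therefore yields

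$$h_\alpha=Q_\alpha L\hat x+R_\alpha(y-\tilde y). \tag{3.1}$$

In view of (1.4), it remains to apply $L$ and $T$ to this formula.

**PROPOSITION 3.1** *For every $\alpha>0$,*

$$\|LQ_\alpha\|\le c_0,\qquad \|TQ_\alpha\|\le c_{1/2}\sqrt\alpha,\qquad \|LR_\alpha\|\le \frac{d_{1/2}}{\sqrt\alpha},$$

$$\|TR_\alpha\|\le d_1,\qquad \|I-TR_\alpha\|\le c_0 .$$

*Proof.* Since $\|Az\|=\|B^{1/2}z\|$, the spectral theorem gives, for any bounded Borel function $f$ on $[0,\|A\|^2]$,

$$\|f(B)\|\le\sup|f|,\qquad \|Af(B)\|\le\sup\sqrt\lambda\,|f(\lambda)|,\qquad \|Af(B)z\|\le\sup|f|\cdot\|Az\|. \tag{3.2}$$

We have $\|LK\|\le1$ and

$$LQ_\alpha=LK\,r_\alpha(B),\qquad TQ_\alpha=A\,r_\alpha(B),\qquad LR_\alpha=LK\,\big(A\,\bar g_\alpha(B)\big)^*.$$

The first three bounds thus follow from (2.2) and (3.2).

For the other two, use the orthogonal decomposition $Y=N(A^*)\oplus\overline{R(A)}$. On $N(A^*)$, the operator $TR_\alpha$ equals $TJ$, the orthogonal projection onto $T(N)\subseteq N(A^*)$. There both $TR_\alpha$ and $I-TR_\alpha$ have norm at most $1$. On $R(A)$,

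$$TR_\alpha Az=ABg_\alpha(B)z,\qquad (I-TR_\alpha)Az=Ar_\alpha(B)z,$$

so by (3.2) their norms on $\overline{R(A)}$ are at most $d_1$ and $c_0$, respectively. Both summands are invariant and $c_0,d_1\ge1$, which completes the proof. $\square$

### 3.1 An a priori parameter choice

**THEOREM 3.2** *Let $\hat x\in M_\rho$ and $\alpha=(\delta/\rho)^2$. With $\kappa=\max\{c_0+d_{1/2},\ c_{1/2}+d_1\}$, we have*

$$\frac{\hat x-\tilde x_\alpha}{\kappa}\in M_\rho\qquad\text{and}\qquad\|\hat x-\tilde x_\alpha\|\le\kappa\,e(M_\rho,\delta).$$

*Proof.* By (3.1) and Proposition 3.1 with $\sqrt\alpha=\delta/\rho$,

$$\|Lh_\alpha\|\le(c_0+d_{1/2})\rho,\qquad \|Th_\alpha\|\le(c_{1/2}+d_1)\delta .$$

Now apply (1.4). $\square$

### 3.2 An a posteriori parameter choice

Fix $\tau_2\ge\tau_1>c_0$. As in [10], we consider any $\alpha>0$ that satisfies the discrepancy principle

$$\tau_1\delta\le\|\tilde y-T\tilde x_\alpha\|\le\tau_2\delta . \tag{3.3}$$

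**THEOREM 3.3** *Let $\hat x\in M_\rho$ and $y=T\hat x$, and let $\alpha$ satisfy (3.3). With*

$$\tilde\kappa=\max\Big\{1+\tau_2,\ c_0+\frac{c_{1/2}\,d_{1/2}}{\tau_1-c_0}\Big\},$$

*we have*

$$\frac{\hat x-\tilde x_\alpha}{\tilde\kappa}\in M_\rho\qquad\text{and}\qquad\|\hat x-\tilde x_\alpha\|\le\tilde\kappa\,e(M_\rho,\delta).$$

*Proof.* Since $Th_\alpha=(y-\tilde y)+(\tilde y-T\tilde x_\alpha)$, we have $\|Th_\alpha\|\le(1+\tau_2)\delta$. Inserting (3.1) in the same equality gives

$$\tilde y-T\tilde x_\alpha=TQ_\alpha L\hat x-(I-TR_\alpha)(y-\tilde y). \tag{3.4}$$

Hence $\tau_1\delta\le c_{1/2}\sqrt\alpha\,\rho+c_0\delta$ by Proposition 3.1, and so

$$\|Lh_\alpha\|\le c_0\rho+d_{1/2}\frac{\delta}{\sqrt\alpha}\le\Big(c_0+\frac{c_{1/2}\,d_{1/2}}{\tau_1-c_0}\Big)\rho .$$

Now apply (1.4). $\square$

**Remarks.**
These are Theorems 3.2 and 3.4 of [10], with the same constants. For the Tikhonov filter $g_\alpha(\lambda)=1/(\lambda+\alpha)$, order optimality was known earlier; see Mair [6] for the a priori choice and Nair [9] for the discrepancy principle. The spectral estimates and the lower bound for $\alpha$ drawn from the discrepancy are classical (cf. [2], [11]), and the conclusion through (1.4) is the one used in [10].

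The simplification lies in reaching the error formula (3.1). With $T_0$ and $L_0$ denoting $T$ and $L$ as operators on $X_0$, the proof in [10] takes three steps:

1. It identifies $\hat x$ with $T_0^\dagger y$, by a quoted result.
2. It obtains $L\hat x=A^\dagger y$ from the reverse order law $(T_0L_0^\dagger)^\dagger=L_0T_0^\dagger$, an identity between unbounded operators quoted from [2].
3. It proves, through normal equations, that the component of $\hat x$ in $N$ is $Jy$.

Here the two substitutions in Proposition 2.1 replace all three steps, and neither $T_0^\dagger$ nor $A^\dagger$ occurs. Because the identity holds on all of $X_0$, the bounds apply to every solution in $M_\rho$, minimal or not. Moreover, the inner products play no further role once (3.1) and Proposition 3.1 are available.

Formula (3.4) of [10] omits the term $TJ(y-\tilde y)$, which can be nonzero when $N\ne\{0\}$. Proposition 3.1 includes this term and shows that the constants are unaffected.

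## 4 Error Estimates Under Additional Smoothness

In this section we assume that

$$L\hat x=B^\nu\hat u,\qquad \|\hat u\|\le\tau,\qquad 0\le\nu\le\beta_0-\tfrac12, \tag{4.1}$$

where $\tau>0$. We put

$$\theta=\frac1{2\nu+1},\qquad \eta=\tau^\theta\delta^{1-\theta}.$$

By homogeneity, $e(M_\eta,\delta)=\eta\,e\big(M_1,(\delta/\tau)^\theta\big)$, so the bounds below can be written in either form.

Only the first term of (3.1) needs a new estimate. It equals $Kw$, where $w=B^\nu r_\alpha(B)\hat u$. Consequently

$$\|Lh_\alpha\|\le\|w\|+d_{1/2}\frac\delta{\sqrt\alpha},\qquad \|Th_\alpha\|\le\|Aw\|+d_1\delta, \tag{4.2}$$

while (2.2) and (3.2) give

$$\|w\|\le c_\nu\,\tau\alpha^\nu,\qquad \|Aw\|\le c_{\nu+1/2}\,\tau\alpha^{\nu+1/2}. \tag{4.3}$$

### 4.1 An a priori parameter choice

**THEOREM 4.1** *Assume (4.1), and let $\alpha=(\delta/\tau)^{2\theta}$. Then*

$$\|\hat x-\tilde x_\alpha\|\le\kappa_\nu\,e(M_\eta,\delta),\qquad \kappa_\nu=\max\{c_\nu+d_{1/2},\ c_{\nu+1/2}+d_1\}.$$

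*Proof.* For this $\alpha$ we have $\tau\alpha^\nu=\delta/\sqrt\alpha=\eta$ and $\tau\alpha^{\nu+1/2}=\delta$. Insert (4.3) in (4.2), and apply (1.4) with $\rho=\eta$. $\square$

### 4.2 An a posteriori parameter choice

**THEOREM 4.2** *Assume (4.1) and $y=T\hat x$, and let $\alpha$ satisfy (3.3). Then*

$$\|\hat x-\tilde x_\alpha\|\le\tilde\kappa_\nu\,e(M_\eta,\delta),$$

*where*

$$\tilde\kappa_\nu=\max\Big\{1+\tau_2,\ (\tau_2+c_0)^{1-\theta}c_0^{\theta}+d_{1/2}\Big(\frac{c_{\nu+1/2}}{\tau_1-c_0}\Big)^{\theta}\Big\}.$$

*Proof.* The first term on the right of (3.4) is $Aw$, and the second has norm at most $c_0\delta$. Thus

$$(\tau_1-c_0)\delta\le\|Aw\|\le(\tau_2+c_0)\delta .$$

The left inequality and (4.3) give

$$\frac{\delta}{\sqrt\alpha}\le\Big(\frac{c_{\nu+1/2}}{\tau_1-c_0}\Big)^\theta\eta .$$

Let $m$ be the scalar spectral measure of $B$ associated with the vector $r_\alpha(B)\hat u$. Its total mass is at most $(c_0\tau)^2$. By Hölder's inequality,

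$$\|w\|^2=\int\lambda^{2\nu}\,dm\le\Big(\int\lambda^{2\nu+1}\,dm\Big)^{1-\theta}\Big(\int dm\Big)^{\theta}\le\|Aw\|^{2(1-\theta)}(c_0\tau)^{2\theta}.$$

Hence $\|w\|\le(\tau_2+c_0)^{1-\theta}c_0^\theta\,\eta$, and (4.2) gives $\|Lh_\alpha\|\le\tilde\kappa_\nu\eta$. As before, $\|Th_\alpha\|\le(1+\tau_2)\delta$. Apply (1.4) with $\rho=\eta$. $\square$

**Remarks.**
These are Theorems 4.2 and 4.4 of [10], again with the same constants. The Hölder step is the usual moment inequality, which is also used there. For $L=I$ we have $e(M_\eta,\delta)\le\eta$, which gives the classical rate $\delta^{2\nu/(2\nu+1)}$ (cf. Vainikko [11]).

## 5 Error Estimates in Hilbert Scales

Let $\{H_s\}_{s\in\mathbb R}$ be a Hilbert scale with $H_0=X$. Suppose that, for some $a,c,d>0$ and $b\ge0$, we have $D(L)\subseteq H_b$ and

$$\|Tx\|\ge c\|x\|_{H_{-a}},\qquad \|Lx\|\ge d\|x\|_{H_b},\qquad x\in D(L). \tag{5.1}$$

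We use the interpolation inequality for Hilbert scales [4] in the form

$$\|x\|\le\|x\|_{H_b}^{\,p}\,\|x\|_{H_{-a}}^{1-p},\qquad x\in H_b,\quad p=\frac a{a+b}. \tag{5.2}$$

**THEOREM 5.1** *In this setting, assume the hypotheses of Theorem 4.1 or of Theorem 4.2, and let $\hat\kappa_\nu$ be $\kappa_\nu$ or $\tilde\kappa_\nu$ accordingly. Then*

$$\|\hat x-\tilde x_\alpha\|\le\hat\kappa_\nu\,c^{\,p-1}d^{-p}\,\tau^{\theta p}\,\delta^{1-\theta p}.$$

*Proof.* By (5.1) and (5.2), $e(M_\eta,\delta)\le(\eta/d)^p(\delta/c)^{1-p}$. Substitute $\eta=\tau^\theta\delta^{1-\theta}$ and use Theorem 4.1 or 4.2. $\square$

**Remark.**
This estimate and its deduction are those of [10, Theorem 5.1]. The inclusion $D(L)\subseteq H_b$ is not stated there, but it is implicit in the proof, which applies the lower bound for $L$ to every element of $M_\eta$. It is not needed in Sections 2–4.
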